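# Optimal eigengap guarantees for spectral ordering with randomized partial supervision

Claude

*Autonomous unpublished manuscript*

**Abstract** Semi-supervised spectral ordering mixes a data Laplacian, with weight $c$, and a Laplacian built from an input ordering, with weight $1-c$. The eigenvalue theorem of Mavroeidis and Bingham guarantees an eigengap for all data only when $c<1/3$. We obtain a guarantee for every $c<1$ by randomizing the input Laplacian, while keeping its two leading eigenpairs and hence the ordering it encodes. For each data set of $n$ objects, with any prescribed probability below one, the eigengap is at least of order $1-3c+n^{-1/2}$ for $c\le 1/3$, and at least of order $(1-c)n^{-2/3}(3c-1+n^{-1/2})^{-1/3}$ for $c>1/3$. These orders are optimal, uniformly in $n$ and $c$, among input Laplacians that have second eigenvalue at most $1/2$ and see the data only through its degrees. The worst case is taken over positive semi-definite data Laplacians with largest eigenvalue one, with negative similarities allowed. We also show that the optimum requires both randomness and rank greater than two.

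**Keywords** Spectral ordering · Partial supervision · Eigengap · Condition number · Random matrices · Minimax bounds

## 1 Introduction

Spectral ordering arranges $n$ objects by sorting the second eigenvector of a normalized Laplacian. The sensitivity of this vector is governed by the distance from its eigenvalue to the rest of the spectrum. In this paper we determine how large a distance partial supervision can guarantee.

Mavroeidis and Bingham [15] proposed to order the objects using
$$L_{\rm semi}=cL_{\rm data}+(1-c)L_{\rm input},$$
where $L_{\rm input}$ is a rank-two matrix that encodes an ordering supplied by a domain expert. Their main theorem implies an eigengap of at least $(1-3c)/2$ for all data. This is positive only if the expert receives more than twice the weight of the data. The values $c\approx0.42$ to $0.46$ that they derive for paleontological data already lie outside this range.

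We add to $L_{\rm input}$ a random term that leaves its two leading eigenpairs unchanged. For each data Laplacian, with any prescribed probability below one, the resulting eigengap is at least of order
$$
\gamma_n(c)=\begin{cases}1-3c+n^{-1/2},&0\le c\le 1/3,\\[2mm] \dfrac{1-c}{n^{2/3}\,(3c-1+n^{-1/2})^{1/3}},&1/3<c<1.\end{cases}\tag{1}
$$
We then prove that no random input Laplacian of the same strength, drawn with knowledge of the degrees but not of the remaining data, can guarantee more. This converse is over positive semi-definite data Laplacians with largest eigenvalue one, where similarities may be negative. For $c\le 1/3+O(n^{-1/2})$ it also holds over graphs with nonnegative weights and constant degrees.

The best guarantee therefore has three regimes, and (1) describes the transitions between them:

- For fixed $c<1/3$ it is of order one, and the constant $(1-3c)/2$ is asymptotically exact.
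- At $c=1/3$ it is of order $n^{-1/2}$.
- For fixed $c>1/3$ it is of order $n^{-2/3}$. Here deterministic supervision guarantees nothing, and random supervision of rank two guarantees only $O(1/n)$.

The order $n^{-2/3}$ is attainable by unrestricted Gaussian noise, as follows from known results (see Sect. 6). Our contributions are the converse for all distributions, the larger optimal rate near $c=1/3$, and a construction that preserves the input ordering exactly.

## 2 Spectral ordering with partial supervision

Fix $n\ge4$, a number $0\le c<1$ and a diagonal degree matrix $D$ with positive entries. Let $v_0=D^{1/2}e/\|D^{1/2}e\|$, where $e$ is the all-ones vector. The input ordering is represented by a unit vector $v_1\perp v_0$, for instance the centered rank vector of [15]. Eigenvalues are listed in decreasing order.

A *data Laplacian* is a matrix $L_{\rm data}=D^{-1/2}WD^{-1/2}$ with largest eigenvalue $1$, where $W$ is positive semi-definite with row sums given by $D$. Equivalently,
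$$0\preceq L_{\rm data}\preceq I,\qquad L_{\rm data}v_0=v_0 .$$
The condition on the largest eigenvalue is automatic when $W$ has nonnegative entries, but we do not require nonnegativity.

An *input Laplacian* is a matrix
$$L_{\rm input}=v_0v_0^T+\tfrac12P,\qquad 0\preceq P\preceq I,\quad Pv_0=0 .$$
We call it *faithful* if $1$ is a simple eigenvalue of $P$ with eigenvector $v_1$. Spectral ordering of a faithful input Laplacian returns the input ordering. The distribution of a *random input Laplacian* may depend on $D$, $v_1$ and $c$, but not otherwise on the data.

The result that we extend is the following.

**Theorem 2.1** (Mavroeidis and Bingham [15, Theorem 6.1]) *If $P=v_1v_1^T$, then*
$$\lambda_1(L_{\rm semi})=1,\qquad \frac{1-c}2+c\lambda_n(L_{\rm data})\le\lambda_2(L_{\rm semi})\le\frac{1+c}2,\tag{2}$$
*and $\lambda_3(L_{\rm semi})\le c$.*

The quantity of interest is
$$g=\min\{\lambda_1(L_{\rm semi})-\lambda_2(L_{\rm semi}),\ \lambda_2(L_{\rm semi})-\lambda_3(L_{\rm semi})\}.$$
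The condition number of the ordering eigenvector is $\kappa=1/g$. The power method applied to $L_{\rm semi}-v_0v_0^T$ has convergence ratio at most $1-g$.

Throughout, $C$ denotes an absolute constant that may change from line to line, and $\asymp$ denotes equality up to absolute constant factors. We write $x_+=\max(x,0)$ and $\operatorname{gap}(S)=\lambda_1(S)-\lambda_2(S)$.

## 3 The two eigengaps

### 3.1 Eigengap $\lambda_1-\lambda_2$

Put $m=n-1$ and $\rho=2c/(1-c)$, and identify $v_0^\perp$ with $\mathbb R^m$. On this subspace
$$L_{\rm semi}=\frac{1-c}{2}(A+P),\qquad A=\rho L_{\rm data}|_{v_0^\perp}.$$
As the data varies, $A$ ranges over all matrices with $0\preceq A\preceq\rho I$. Hence every input Laplacian gives $\lambda_1(L_{\rm semi})=1$ and $\lambda_2(L_{\rm semi})\le(1+c)/2$. For a faithful one, the Rayleigh quotient at $v_1$ gives the remaining inequality in (2). The first eigengap is thus always at least $(1-c)/2\ge\gamma_n(c)/3$.

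### 3.2 Eigengap $\lambda_2-\lambda_3$

The second eigengap is
$$\lambda_2(L_{\rm semi})-\lambda_3(L_{\rm semi})=\frac{1-c}2\operatorname{gap}(A+P).\tag{3}$$
To express (1) in these units, define
$$\eta_*=\min\{1/10,\ \max\{\rho-1,\ m^{-1/2}\}\}.$$
We have $1-3c\asymp1-\rho$ for $c\le1/3$, and $3c-1\asymp\min(\rho-1,1)$ for $c>1/3$. Therefore
$$\frac{\gamma_n(c)}{1-c}\asymp\begin{cases}1-\rho,&\rho\le1-m^{-1/2},\\ m^{-2/3}\eta_*^{-1/3},&\rho>1-m^{-1/2}.\end{cases}\tag{4}$$

## 4 Elements of linear algebra and random matrix theory

### 4.1 Standard facts

Let $u$ be a unit vector, $\Pi\ne0$ an orthogonal projector and $a,k\ge0$. A computation in the span of $u$ and $\Pi u$ shows that $\lambda=\lambda_1(auu^T+k\Pi)$ satisfies
$$\lambda\ge\max(a,k),\qquad(\lambda-a)(\lambda-k)=ak\,u^T\Pi u.\tag{5}$$

For an $m\times m$ matrix $P\succeq0$ and $z>\lambda_1(P)$, put
$$B(z)=(zI-P)^{-1},\qquad b(z)=\tfrac1m\operatorname{tr}B(z),\qquad s(z)^2=\tfrac1m\operatorname{tr}B(z)^2 .$$
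Note that $s(z)\ge1/z$. If $X$ is $m\times r$ and $j\le r\le m$, Sylvester's law of inertia gives
$$\operatorname{sign}\big(\lambda_j(P+XX^T)-z\big)=\operatorname{sign}\big(\lambda_j(X^TB(z)X)-1\big).\tag{6}$$

A GOE matrix of order $r$ is $G=(Z+Z^T)/\sqrt2$, where $Z$ is an $r\times r$ standard Gaussian matrix. We use the following facts [2,4,18].

- An $m\times r$ standard Gaussian matrix $Z$ satisfies $\mathbb E\|Z\|\le\sqrt m+\sqrt r$ and $\Pr(\|Z\|>\sqrt m+\sqrt r+t)\le e^{-t^2/2}$. In particular $\Pr(\|G\|\le6\sqrt r)\ge1/2$. Also $\mathbb E\lambda_1(G)\le2\sqrt r$.
- (Poincaré) For a locally Lipschitz function of a standard Gaussian vector, $\operatorname{Var}f\le\mathbb E\|\nabla f\|^2$.
- (Slepian) Of two Gaussian processes with the same means and variances, the one with pointwise larger covariances has the smaller expected supremum.

### 4.2 Lower bounds on the leading gap

The first step in the next proof is the gap comparison of Mangoubi and Vishnoi [12, Lemma 4.2], which we include for completeness.

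**Lemma 4.1** *If $S$ is symmetric of order $r\ge2$ and $G$ is a GOE matrix, then $\Pr(\operatorname{gap}(S+G)\le\delta)\le13r^{1/6}\delta$ for all $\delta>0$.*

*Proof* We first reduce to $S=0$. Suppose that $S$ has simple spectrum. The eigenvalues of $S+G$ have the law at time $1$ of
$$d\lambda_i=\sqrt2\,dB_i+\sum_{j\ne i}\frac{dt}{\lambda_i-\lambda_j},$$
started at the spectrum of $S$. This system has a unique strong solution, without collisions [2, Sect. 4.3.1]. The drift of $g_i=\lambda_i-\lambda_{i+1}$ is
$$\frac2{g_i}-\sum_{j\ne i,i+1}\frac{g_i}{(\lambda_i-\lambda_j)(\lambda_{i+1}-\lambda_j)},$$
which is nondecreasing in every other gap.

Run the system from the spectra of $S$ and $\epsilon S$, where $0<\epsilon<1$, with the same Brownian motions. The difference $h$ of the gap vectors solves $h'=J(t)h$, where $J(t)$ is continuous with nonnegative off-diagonal entries. Since $h(0)\ge0$, we get $h(1)\ge0$. Letting $\epsilon\to0$ shows that $\operatorname{gap}(S+G)$ stochastically dominates $\operatorname{gap}(G)$. By approximation this holds for every $S$.

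It remains to prove $\mathbb E[1/\operatorname{gap}(G)]\le13r^{1/6}$. The ordered eigenvalues of $G$ have density proportional to $\prod_{i<j}(\lambda_i-\lambda_j)\,e^{-\sum\lambda_i^2/4}$. Integration by parts in $\lambda_1$ gives
$$\mathbb E\sum_{j\ge2}\frac1{\lambda_1-\lambda_j}=\frac12\mathbb E\lambda_1\le\sqrt r .$$
With $z=\lambda_1+r^{-1/6}$, it follows that
$$\mathbb E\frac1{\operatorname{gap}(G)}\le\sqrt r+2r^{1/6}-\mathbb E\operatorname{tr}(zI-G)^{-1}.\tag{7}$$

An orthogonal transformation fixing $e_1$ takes $G$ to a tridiagonal matrix $T$ with centered diagonal and $T_{i,i+1}\sim\chi_{r-i}$ [6]. Since $\operatorname{Var}\chi_j\le1$,
$$\mathbb ET_{i,i+1}\ge\sqrt{r-i-1}\ge\sqrt r-(i+1)/\sqrt r.$$
By orthogonal invariance and $zI-T\succ0$, every deterministic vector $f$ satisfies
$$\mathbb E\operatorname{tr}(zI-G)^{-1}=r\,\mathbb E\,e_1^T(zI-T)^{-1}e_1\ge2\sqrt r f_1-f^T\mathbb E(zI-T)f .$$
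Take $k=\lceil r^{1/3}\rceil$ and $f_i=(1-(i-1)/k)_+$. Then
$$
\begin{aligned}
f^T\mathbb E(zI-T)f&\le\sqrt r\Big(1+\sum_{i\le k}(f_i-f_{i+1})^2\Big)+kr^{-1/6}+\frac{2k^2}{\sqrt r}\\
&\le\sqrt r+11r^{1/6}.
\end{aligned}
$$
Substitution in (7) and Markov's inequality finish the proof. □

Faithful supervision can place noise only on a proper subspace. Let $2\le r<m$, let $U$ be an $m\times r$ matrix with orthonormal columns, and let $\Pi=UU^T$. For an interval $J$ of length $\eta$, define
$$K=U(tI+\sigma\widetilde G)U^T,\qquad\sigma=\frac{\eta}{6\sqrt r}.\tag{8}$$
Here $t$ is uniform on $J$, and $\widetilde G$ is an independent GOE matrix conditioned on having norm at most $6\sqrt r$. Thus $\|\sigma\widetilde G\|\le\eta$.

We call a unit vector $x$ *$\delta$-leading* for $M$ if $x^TMx\ge\lambda_1(M)-\delta$, and we call $x^T\Pi x$ its *weight*.

**Lemma 4.2** *Let $M=S+K$, where $S$ is a fixed symmetric matrix. For $\delta>0$ and $0<\alpha\le1$,*
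$$\Pr\big(\operatorname{gap}(M)\le\delta\text{ and some }\delta\text{-leading vector has weight}\ge\alpha\big)\le\frac{C\delta r^{2/3}}{\alpha^2\eta}.$$

*Proof* Fix $\widetilde G$ and let $f(t)=\lambda_1(M)$ for $t\in\mathbb R$. This function is convex, with slopes in $[0,1]$. Where it is differentiable, $f'(t)$ is the weight of a leading eigenvector. The set $f(J)$ lies in an interval $J'$ of length $3\eta$ that does not depend on $\widetilde G$.

Call $t$ *exceptional* if two $\delta$-leading vectors have weights differing by more than $\alpha/2$. Put $h=8\delta/\alpha$. Testing at $t+h$ with the heavier vector and at $t-h$ with the lighter one gives
$$f(t+h)+f(t-h)-2f(t)\ge h\alpha/2-2\delta=2\delta .$$
The left side is nonnegative for every $t$, and its integral over $\mathbb R$ is at most $h^2$. So the exceptional set has measure at most $32\delta/\alpha^2$.

Now suppose that the event occurs at a nonexceptional $t$, and write $\lambda=f(t)$. Every $\delta$-leading vector has weight at least $\alpha/2$. In particular $f'(t)\ge\alpha/2$ for almost every such $t$. Write $S$ in blocks with respect to the range and the kernel of $\Pi$. No leading eigenvector lies in the kernel, so $\lambda>\lambda_1(S_{22})$. Define
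$$\Phi(\lambda)=S_{11}+S_{12}(\lambda I-S_{22})^{-1}S_{21}+\sigma\widetilde G .$$
The Schur complement formula gives
$$y^T\big((\lambda-t)I-\Phi(\lambda)\big)y=\min_{U^Tx=y}x^T(\lambda I-M)x\ge0 .$$
If $x$ lies in the span of two leading eigenvectors of $M$ and $y=U^Tx$, then $\|y\|^2\ge\alpha\|x\|^2/2$. Hence this quadratic form is at most $(2\delta/\alpha)\|y\|^2$ on a two-dimensional space. It follows that $\operatorname{gap}(\Phi(\lambda))\le2\delta/\alpha$.

After the change of variable $\lambda=f(t)$, the measure of these values of $t$ is at most
$$\frac2\alpha\int_{J'\cap(\lambda_1(S_{22}),\infty)}\mathbf 1\{\operatorname{gap}(\Phi(\lambda))\le2\delta/\alpha\}\,d\lambda .$$
For fixed $\lambda$, the matrix $\Phi(\lambda)-\sigma\widetilde G$ is deterministic. The conditioning of $\widetilde G$ at most doubles probabilities, so by Lemma 4.1 the last expression has mean at most
$$C\eta\delta r^{1/6}/(\alpha^2\sigma)\le C\delta r^{2/3}/\alpha^2 .$$
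Add the measure of the exceptional set and divide by $\eta$. □

### 4.3 Upper bounds on the leading gap

For the converse we need to locate two eigenvalues of a weighted Wishart matrix, with constants that do not depend on the weights or the aspect ratio.

Let $r\ge2$, and let $0<\beta_i\le b_0$ for $i=1,\dots,m$, with $\sum_i\beta_i^2=r$. Here $b_0\le1/16$ is a small absolute constant. Let $x_i\sim N(0,I_r/r)$ be independent, and put
$$\bar\beta=\frac1r\sum_i\beta_i,\qquad F=\sum_i\beta_ix_ix_i^T-\bar\beta I,\qquad Q=\sum_i\beta_i^2x_ix_i^T .$$

For a unit vector $u$, the variable $u^TQu$ is a convex combination of independent $\chi_1^2$ variables with coefficients at most $b_0^2/r$. For $t\ge1$, Bernstein's inequality gives $\Pr(|u^TQu-1|>t/4)\le2e^{-rt/(Cb_0^2)}$. A union bound over a $1/4$-net of size $9^r$ (see [18]) allows us to fix $b_0$ so that
$$\Pr(\|Q-I\|>t/2)\le e^{-rt}\qquad(t\ge1).\tag{9}$$

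For $w\le4$ define $T(w)$, and then $\omega$, by
$$T(w)=\frac1r\sum_i\frac{\beta_i^2w}{1-\beta_iw},\qquad\omega=\min_{0<w\le4}\Big(\frac1w+T(w)\Big).$$
Since $T(w)\ge w$ for $w\ge0$ and $T(1)\le16/15$, we have $2\le\omega<3$. The minimum is attained in $[1/3,4]$, so $\omega$ is continuous in the weights.

**Lemma 4.3** *Let $\mu_j=\lambda_j(F)$ and $\xi=(\mu_1-\omega)_++(\omega-\mu_2)_+$. Then $\mathbb E\min(\xi,1)\le Cr^{-2/3}$.*

*Proof* **Step 1: $\mathbb E\mu_1\le\omega$.** Let $Z$ be the standard Gaussian matrix with rows $\sqrt r\,x_i^T$. Then
$$\mu_1+\bar\beta=\sup_{\|u\|=1,\ y\in\mathbb R^m}\Big(\frac2{\sqrt r}\,y^TZu-\sum_i\frac{y_i^2}{\beta_i}\Big).$$
Take independent standard Gaussians $\zeta_0\in\mathbb R$, $\zeta\in\mathbb R^m$ and $\zeta'\in\mathbb R^r$. The processes
$$y^TZu+\zeta_0\|y\|\qquad\text{and}\qquad\zeta^Ty+\|y\|\,\zeta'^Tu$$
have equal variances. The covariance of the first exceeds that of the second by $(\|y\|\|y'\|-y^Ty')(1-u^Tu')\ge0$. By Jensen's inequality in $\zeta_0$ and Slepian's inequality, replacing $y^TZu$ by the second process can only increase the expected supremum.

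For $0<w\le4$, use $2\|y\|\|\zeta'\|/\sqrt r\le w\|y\|^2+\|\zeta'\|^2/(rw)$ and maximize over $y$. This yields
$$\mathbb E\mu_1+\bar\beta\le\frac1w+\frac1r\sum_i\frac{\beta_i}{1-\beta_iw}=\frac1w+T(w)+\bar\beta .$$

**Step 2: an identity below $\omega$.** Fix $z=\omega-\tau$ with $0<\tau\le1$, and set
$$d=\min\{|z-\mu_1|,\ (z-\mu_2)_+\},\qquad q=(\min(d,1)-3/r)_+,\qquad\varphi=q^3 .$$
Where $\varphi>0$, the point $z$ lies above $\mu_2$, at distance $d>3/r$ from the spectrum. On this set define
$$R=(zI-F)^{-1},\qquad w=\tfrac1r\operatorname{tr}R,\qquad\bar w=\min(w,4),$$
$$h_i=x_i^TRx_i,\qquad\alpha_i=\frac{\beta_i}{1-\beta_i\bar w}\in(0,2\beta_i].$$
Products with $\varphi$ are extended by zero.

Regard $f_i=\varphi\alpha_i$ as a function of $F$, with symmetric matrix gradient $\nabla f_i$. The vector field $f_iRx_i$ is locally Lipschitz in $x_i$, and it and its derivative grow polynomially. Moreover,
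$$\operatorname{div}_{x_i}(Rx_i)=rw+\beta_i(rwh_i+x_i^TR^2x_i),\qquad\nabla_{x_i}f_i=2\beta_i(\nabla f_i)x_i .$$
Gaussian integration by parts therefore gives
$$\mathbb E\big[f_i((1-\beta_iw)h_i-w)\big]=\frac{\beta_i}r\,\mathbb E\,x_i^T\big(f_iR^2+2(\nabla f_i)R\big)x_i .$$
Sum over $i$ and divide by $r$. Use $\nabla w=R^2/r$ and the identities
$$\tfrac1r\sum_i\beta_ih_i=(z+\bar\beta)w-1,\qquad\tfrac1r\sum_i\alpha_i=\bar\beta+T(\bar w),$$
$$\alpha_i(1-\beta_iw)=\beta_i-\alpha_i\beta_i(w-4)_+ .$$
With $\Psi=1+wT(\bar w)-zw$, the result is
$$
\begin{aligned}
\mathbb E[\varphi\Psi]={}&-\frac1r\sum_i\mathbb E\big[\varphi(w-4)_+\alpha_i\beta_ih_i\big]\\
&-\frac1{r^2}\sum_i\beta_i\,\mathbb E\,x_i^T\Big(\varphi\alpha_iR^2+2\alpha_i(\nabla\varphi)R+\frac2r\varphi\alpha_i^2\mathbf 1_{\{w<4\}}R^3\Big)x_i .
\end{aligned}\tag{10}
$$

**Step 3: estimating both sides.** We claim that
$$\Psi\ge\tau/4+(w-4)_+.\tag{11}$$
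For $w\le1/4$ this follows from $wT(w)\ge0$ and $1\le z<3$. For $1/4\le w\le4$, the definition of $\omega$ gives $\Psi\ge\tau w$. For $w>4$, the function $\Psi$ is affine with slope $T(4)-z\ge1$.

Let $u_j$ be the unit eigenvectors of $F$, whose spectrum is almost surely simple. At most one eigenvalue exceeds $z$, so
$$R\succeq-u_1u_1^T/d,\qquad R^2\succeq0,\qquad R^3\succeq-u_1u_1^T/d^3 .$$
Almost everywhere, $\nabla\varphi$ is zero or equals $\pm3q^2u_ju_j^T$ with $j\in\{1,2\}$. In the latter case $(\nabla\varphi)R\succeq-3q\,u_ju_j^T$. Put $\Lambda=\|Q\|$, so that $\sum_i\beta_i^2(u_j^Tx_i)^2\le\Lambda$. Then (10) implies
$$\mathbb E[\varphi\Psi]\le\mathbb E\Big[\frac{2\Lambda}{rd}\,\varphi(w-4)_++\frac{12\Lambda q}{r^2}+\frac{2\Lambda}{r^3}\Big].$$

If $\Lambda\le3/2$, the first term is at most $\varphi(w-4)_+$ and is absorbed by (11). Otherwise it is at most $2\Lambda/r$, because $w\le1/d$ and $\varphi\le d^2$. By (9), this case contributes at most $Ce^{-r}$, and $\mathbb E\Lambda^2\le C$. With $N=(\mathbb Eq^3)^{1/3}$, Hölder's inequality now gives
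$$\tau N^3\le C(Nr^{-2}+r^{-3}).$$
Hence $N\le C/(r\sqrt\tau)$, and so $\mathbb E\min(d,1)^3\le Cr^{-3}\tau^{-3/2}$.

**Step 4: conclusion.** Let $\tau\le1/2$. If $\mu_2<\omega-3\tau$, then $d\ge\tau/2$ for at least one of the choices $z=\omega-\tau$ and $z=\omega-2\tau$. Markov's inequality gives
$$\Pr(\mu_2<\omega-3\tau)\le Cr^{-3}\tau^{-9/2}.$$
Integration yields $\mathbb E\min((\omega-\mu_2)_+,1)\le Cr^{-2/3}$. Also $\Pr(\mu_2<\omega-1)\le Cr^{-3}$.

We have $\mu_1\ge F_{11}$ and $\mathbb EF_{11}^2=2/r$. By the Cauchy–Schwarz inequality,
$$\mathbb E(\omega-\mu_1)_+\le Cr^{-2/3}+\mathbb E\big[|\omega-F_{11}|\,\mathbf 1_{\{\mu_2<\omega-1\}}\big]\le Cr^{-2/3}.$$
Finally, Step 1 gives $\mathbb E(\mu_1-\omega)_+\le\mathbb E(\omega-\mu_1)_+$. □

The next lemma provides a single random matrix that leaves a small gap against every admissible $P$.

**Lemma 4.4** *There is an absolute constant $r_0$ with the following property. Let $0<\theta\le1$, $0\preceq P\preceq(1-\theta)I_m$ and $r_0\le r\le(b_0\theta/2)^2m$. If $X$ is $m\times r$ with independent $N(0,1/m)$ entries, then*
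$$\mathbb E\operatorname{gap}(P+XX^T)\le Cm^{-1/2}r^{-1/6}.$$

*Proof* By orthogonal invariance, assume $P=\operatorname{diag}(p_i)$. Put $\nu=\sqrt{r/m}\le b_0\theta/2$, and write the rows of $X$ as $\nu x_i^T$. For $1\le z\le2$ we have $s(z)\ge1/2$ and $z-p_i\ge\theta$. Hence the weights
$$\beta_i=\frac{\nu}{s(z)(z-p_i)}$$
satisfy the hypotheses of Lemma 4.3. The corresponding matrices obey
$$X^TB(z)X=b(z)I+\nu s(z)F,\qquad X^TB(z)^2X=s(z)^2Q .$$
The continuous function $b(z)+\nu s(z)\omega(z)$ exceeds $1$ at $z=1$. At $z=2$ it is at most $1/(1+\theta)+3\nu<1$. Fix $z$ at which it equals $1$, and write $s=s(z)$. Then
$$\lambda_j(X^TB(z)X)=1+\nu s(\mu_j-\omega).$$

Let $\mathcal E$ be the event that $\xi\le1$ and $Q\succeq I/2$. By Lemma 4.3 and (9), $\Pr(\mathcal E^c)\le Cr^{-2/3}$. This is at most $1/2$ if $r_0$ is large enough.

On $\mathcal E$, put $h=8\nu\xi\le\theta/4$. Both $B(z)-B(z+h)$ and $B(z-h)-B(z)$ dominate $hB(z)^2/2$, and $hs^2/4\ge\nu s\xi$. Consequently
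$$\lambda_1(X^TB(z+h)X)\le1\le\lambda_2(X^TB(z-h)X).$$
By (6), the variable $Y=\operatorname{gap}(P+XX^T)$ is at most $2h=16\nu\xi$ on $\mathcal E$.

As a function of $\sqrt m\,X$, the variable $Y$ has gradient of norm at most $4\|X\|/\sqrt m$. The Poincaré inequality gives $\operatorname{Var}Y\le C/m$. Therefore
$$\mathbb EY\le C\nu r^{-2/3}+\Pr(\mathcal E^c)\,\mathbb EY+\sqrt{\Pr(\mathcal E^c)\operatorname{Var}Y}\le Cm^{-1/2}r^{-1/6}+\tfrac12\mathbb EY,$$
which proves the claim. □

## 5 Proposed supervision framework

### 5.1 Randomized input Laplacians

We take $P=v_1v_1^T+K$, where $K$ has the form (8) and the columns of $U$ are orthogonal to $v_0$ and $v_1$. There are two designs.

- **Full-rank design**, for $0<\eta\le1/10$. Take $r=m-1$ and $J=[\eta,2\eta]$. Then $0\preceq K\preceq3\eta\Pi$.
- **Low-rank design**, for $m^{-1/2}\le\eta<1/10$. Take $r=\lceil6\eta^2m\rceil$ and $J=[1-3\eta,1-2\eta]$. Draw $U$ uniformly among orthonormal $r$-frames in $\{v_0,v_1\}^\perp$, independently of $t$ and $\widetilde G$. Then $6\le r\le7\eta^2m<m-1$ and $(1-4\eta)\Pi\preceq K\preceq(1-\eta)\Pi$.

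Both designs are faithful, because $K\succeq0$, $Kv_1=0$ and $\|K\|<1$.

The *proposed input Laplacian* is defined as follows. If $\rho\le1-m^{-1/2}$, take $K=0$, as in [15]. Otherwise put $\eta=\eta_*$. Use the low-rank design if $\eta_*<1/10$ and the full-rank design if $\eta_*=1/10$.

### 5.2 Theoretical analysis of the framework

The results are organized as follows:

- Theorem 5.1 shows that an arbitrarily small change to the original input Laplacian gives a guarantee for every $c<1$.
- Theorem 5.2 shows that the proposed input Laplacian attains $\gamma_n(c)$.
- Theorems 5.3 and 5.4 show that this order cannot be improved.
- Theorem 5.5 shows that randomness and rank greater than two are both needed.

We begin with the full-rank design, which does not depend on $c$.

**Theorem 5.1** (Small modification) *The full-rank design differs from the input Laplacian of Theorem 2.1 by at most $3\eta/2$ in spectral norm. For every $0\le c<1$ and every data Laplacian, it satisfies (2), the bound $\lambda_3(L_{\rm semi})\le c+3\eta(1-c)/2$, and*
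$$\Pr\big(g\le\varepsilon\,\eta(1-c)n^{-2/3}\big)\le C\varepsilon\qquad(\varepsilon>0).$$

*Proof* The deterministic claims follow from Sect. 3.1, Theorem 2.1 and Weyl's inequality. If $\operatorname{gap}(A+P)\le\delta$, the span of two leading eigenvectors contains a unit vector orthogonal to $v_1$. That vector is $\delta$-leading and has weight $1$. Lemma 4.2, with $S=A+v_1v_1^T$ and $\alpha=1$, gives
$$\Pr(\operatorname{gap}(A+P)\le\delta)\le C\delta m^{2/3}/\eta .$$
Now use (3) and the bound on the first eigengap. □

Near $c=1/3$ a larger gap is obtained by concentrating the noise on fewer dimensions. The work is then to show that the leading eigenvectors have substantial weight on those dimensions.

**Theorem 5.2** (Guarantee at every level of supervision) *Let $n\ge4$ and $0\le c<1$. The proposed input Laplacian is faithful. For every data Laplacian it satisfies (2) and*
$$\Pr\big(g\le\varepsilon\gamma_n(c)\big)\le C\varepsilon\qquad(\varepsilon>0).$$
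*In particular, for $0<p<1$, the condition number satisfies $\kappa\le C/(p\,\gamma_n(c))$ with probability at least $1-p$.*

*Proof* By Sect. 3.1, only the second eigengap needs attention. If $\rho\le1-m^{-1/2}$, then $\operatorname{gap}(A+v_1v_1^T)\ge1-\rho$, which suffices by (4). The full-rank case follows from Theorem 5.1 and (4).

In the low-rank case $\rho\le1+\eta$, and we must show that $M=A+v_1v_1^T+K$ satisfies
$$\Pr(\operatorname{gap}(M)\le\delta)\le C\delta\,m^{2/3}\eta^{1/3}.\tag{12}$$
Let $(a,u)$ be a leading eigenpair of $A$, and put
$$k=1-4\eta,\qquad\lambda=\lambda_1(M),\qquad\Delta=\lambda-a .$$
Then $k\ge3/5$, $a-k\le5\eta$ and $\lambda\ge\max(1,a)$.

*A lower bound on $\Delta$.* Let $u'$ be the unit vector along the component of $u$ orthogonal to $v_1$. If that component vanishes, take any unit vector orthogonal to $v_1$. The variable $\beta=u'^T\Pi u'$ has the Beta distribution with parameters $r/2$ and $(m-1-r)/2$. Since $r\ge6$,
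$$\mathbb E\beta^{-2}=\frac{(m-3)(m-5)}{(r-2)(r-4)}\le\frac{9m^2}{2r^2}\le\eta^{-4}.$$
Thus $\zeta=\min(1,\beta/\eta^2)$, whose randomness comes only from $U$, satisfies $\mathbb E\zeta^{-2}\le2$.

We have $M\succeq auu^T+k(\Pi+v_1v_1^T)$ and $u^T(\Pi+v_1v_1^T)u\ge\beta$. By (5),
$$\Delta(\Delta+5\eta)\ge ak\beta.$$
If $a\le1/2$, then $\Delta\ge1/2$. If $a>1/2$ and $\Delta\le\eta$, the last inequality gives $\Delta\ge\beta/(20\eta)$. Hence, in all cases,
$$\Delta\ge\zeta\eta/20.\tag{13}$$

*A leading vector of large weight.* Suppose that $\operatorname{gap}(M)\le\delta\le\zeta\eta/80$, so that $\delta\le\Delta/4$. Choose a unit vector $x\perp v_1$ in the span of two leading eigenvectors. It is $\delta$-leading, and $y=(\lambda I-M)x$ satisfies
$$\|y\|\le\delta,\qquad x^Ty\ge0,\qquad Ax=(\lambda I-K)x-y .$$
Put $w=x^TKx$. Since $K^2\succeq kK$ and $\|\lambda I-K\|\le\lambda$,
$$\|Ax\|^2\ge\lambda^2-(2\lambda-k)w-2\lambda\delta .$$
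Since $0\preceq A\preceq aI$, we also have
$$\|Ax\|^2\le a\,x^TAx\le a(\lambda-w).$$
Combining these bounds gives
$$\Delta/2\le\lambda(\Delta-2\delta)\le(2\lambda-a-k)w\le(2\Delta+5\eta)w .$$
By (13), $x^T\Pi x\ge w\ge\zeta/204$.

*Averaging.* Condition on $U$ and apply Lemma 4.2 with $\alpha=\zeta/204$. For $\delta\le\zeta\eta/80$ we get
$$\Pr(\operatorname{gap}(M)\le\delta\mid U)\le\frac{C\delta r^{2/3}}{\zeta^2\eta}.$$
For larger $\delta$ this bound is trivial once $C\ge80$. Taking expectations and using $r\le7\eta^2m$ proves (12). □

We turn to the converse statements, which do not require faithfulness. In both proofs we construct a random matrix $A$ with $0\preceq A\preceq\rho I$ whose law does not depend on $P$, and bound $\mathbb E\operatorname{gap}(A+P)$ for every fixed $P$. For any law of $P$, Fubini's theorem then supplies a deterministic $A$ obeying the same bound.

**Theorem 5.3** (Worst case up to the threshold) *For every $0\le c<1$ and every random input Laplacian, there is a data Laplacian with*
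$$\mathbb Eg\le\frac{(1-3c)_+}2+\frac{C(1-c)}{\sqrt n}.$$
*If $D$ is a multiple of the identity, its similarity matrix can be chosen entrywise nonnegative.*

*Proof* The case $c=0$ is immediate. Otherwise put $a=\min(\rho,1)$ and $A=aVV^T$, where $V$ is a random $m\times2$ matrix with orthonormal columns. We need only that every symmetric $B$ satisfies
$$\mathbb E\Big\|V^TBV-\frac{\operatorname{tr}B}mI\Big\|^2\le\frac{C\operatorname{tr}B^2}{m^2}.\tag{14}$$
By polarization, it suffices to check that $x=Vy$, for each fixed unit $y\in\mathbb R^2$, satisfies $\mathbb Exx^T=I/m$ and $\operatorname{Var}(x^TBx)\le C\operatorname{tr}B^2/m^2$. For a uniform frame these are standard moment formulas on the sphere.

For constant degrees we use a different frame. Split the objects into three parts whose sizes differ by at most one. Take an orthonormal basis of the vectors in $v_0^\perp$ that are constant on each part, and permute the coordinates uniformly. The resulting $L_{\rm data}$ is a convex combination of $v_0v_0^T$ and the projector that averages over each part, so it is nonnegative.

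In the original $n$ coordinates we have $x_i^2\le5/n$, and exchangeability gives $\mathbb Exx^T=I/m$ on $v_0^\perp$. Extend $B$ by $Bv_0=0$. Transposing coordinates $i$ and $j$ changes $x^TBx$ by
$$\Delta_{ij}=2(x_j-x_i)\big((Bx)_i-(Bx)_j\big)+(x_i-x_j)^2(B_{ii}+B_{jj}-2B_{ij}).$$
The Poincaré inequality for random transpositions [5] is the first inequality in
$$\operatorname{Var}(x^TBx)\le\frac1{2n}\sum_{i<j}\mathbb E\Delta_{ij}^2\le\frac Cn\Big(\mathbb E\|Bx\|^2+\frac{\operatorname{tr}B^2}n\Big)\le\frac{C\operatorname{tr}B^2}{m^2}.$$
So (14) holds for this frame too.

Now fix $P$ and let $M=A+P$. Let $z_*>\lambda_1(P)$ solve $b(z_*)=1/a$. Then $z_*\le2$. Put $t_0=(z_*-\lambda_1(P))/2$. The resolvent identity gives
$$1/a-b(z_*+t)\ge t\,s(z_*+t)^2\qquad(t>0),$$
$$b(z_*-t)-1/a\ge\tfrac12t\,s(z_*-t)^2\qquad(0<t\le t_0).$$
Apply (6), (14) and Chebyshev's inequality, using $s(z)\ge1/z$ and $\lambda_1(M)\le2$. In the respective ranges of $t$ we obtain
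$$\Pr(\lambda_1(M)>z_*+t)\le\frac C{mt^2},\qquad\Pr(\lambda_2(M)<z_*-t)\le\frac C{mt^2}.$$
Since $\lambda_2(M)\ge a$, we have $z_*-\lambda_2(M)\le2t_0+1-a$. Hence
$$\operatorname{gap}(M)\le1-a+(\lambda_1(M)-z_*)_++2\min\{(z_*-\lambda_2(M))_+,\ t_0\}.$$
Integrating the two tail bounds gives $\mathbb E\operatorname{gap}(M)\le1-a+C/\sqrt m$. The claim follows from (3). □

Beyond the threshold, data of higher rank forces a smaller gap.

**Theorem 5.4** (Optimality) *For every $n\ge4$, every $0\le c<1$ and every random input Laplacian, there is a data Laplacian, possibly with negative similarities, such that*
$$\mathbb Eg\le C\gamma_n(c).$$
*Consequently, for every $D$ and $v_1$,*
$$\sup_{\text{laws of }L_{\rm input}}\ \inf_{L_{\rm data}}\ \mathbb Eg\ \asymp\ \gamma_n(c),$$
*whether or not the supremum is restricted to faithful input Laplacians.*

*Proof* Write $\eta=\eta_*$, and let $C_0\ge1$ be a large absolute constant. If $\eta\le C_0m^{-1/2}$, the bound follows from Theorem 5.3 and (4).

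Otherwise $\rho\ge1+\eta$. Put
$$a=1+\eta/2,\qquad r=\lfloor(b_0\eta/6)^2m\rfloor .$$
For large $C_0$ we have $r\ge\max(r_0,2)$ and $r\asymp\eta^2m$. Let $X$ be as in Lemma 4.4. Every $0\preceq P\preceq I$ satisfies $P/a\preceq(1-\eta/3)I$. That lemma, with $\theta=\eta/3$, gives
$$\mathbb E\operatorname{gap}(aXX^T+P)\le Cm^{-1/2}r^{-1/6}\le Cm^{-2/3}\eta^{-1/3}.$$
The event $\|X\|\le1+2\sqrt{r/m}$ has probability at least $1/2$. On it,
$$a\|X\|^2\le(1+\eta/2)(1+\eta/3)\le\rho.$$
Let $A$ be $aXX^T$ conditioned on this event. The conditioning at most doubles the expected gap, so (3) and (4) give the first claim.

The matching lower bound is Theorem 5.2 with $\varepsilon$ a small absolute constant. □

By Markov's inequality, Theorem 5.4 also excludes a guarantee of larger order that holds with any fixed positive probability. Our last result explains why the construction of [15] had to be changed.

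**Theorem 5.5** (Randomness and rank are necessary)

*(a) Let $1/3\le c<1$. If the input Laplacian is deterministic, or even a continuous function of the data Laplacian, then $g=0$ for some data Laplacian.*

*(b) Let $1/3<c<1$. For every random input Laplacian of rank at most two, there is a data Laplacian with*
$$\mathbb Eg\le\frac{2c(1-c)}{(3c-1)(n-1)}.$$

*Proof* (a) Suppose that $M=A+P(A)$ always has a simple largest eigenvalue. The set $\{0\preceq A\preceq\rho I\}$ is convex, so there is a continuous choice $u(A)$ of leading unit eigenvector.

Take $A=\rho xx^T$ with $\|x\|=1$. If $u(A)\perp x$, then $\lambda_1(M)\le1\le\rho\le x^TMx$. This makes $x$ a second leading eigenvector, contrary to assumption. So $x\mapsto x^Tu(\rho xx^T)$ is a continuous odd function without zeros on a connected sphere, which is impossible.

(b) We have $P\preceq uu^T$ for some unit vector $u$. Take $A=\rho\Pi$, where $\Pi$ is an independent uniform projector of rank two. Then $\lambda_2(A+P)\ge\rho$, while (5) gives
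$$\lambda_1(A+P)-\rho\le\frac{\rho}{\rho-1}\,u^T\Pi u .$$
Since $\mathbb E\,u^T\Pi u=2/m$, the claim follows from (3) and Fubini's theorem. □

## 6 Related work

The model is due to Mavroeidis and Bingham [15]. It parallels the theorem of Haveliwala and Kamvar [8] that damping bounds the second eigenvalue of the PageRank matrix. Mavroeidis [13,14] carried the approach over to spectral clustering. Ipsen and Nadler [9] sharpen Weyl's bounds for rank-one updates through overlaps with eigenvectors, in the spirit of (5). By Theorem 5.5(a), such deterministic bounds cannot give a gap for all data once $c\ge1/3$.

Opening a gap by random perturbation is an established idea. D'Aspremont and El Karoui [3] obtain a leading gap of order $1/n$ from a Gaussian rank-one update. Under assumptions on the spectrum of the given matrix, they also find a transition in the displacement of its largest eigenvalue, with orders $1/n$, $n^{-1/2}$ and $1$. The transition in (1) concerns the best perturbation against the worst matrix. Related estimates for clusters and gaps of eigenvalues appear in [1,16].

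The closest work is that of Mangoubi and Vishnoi [12]. Their Theorem 2.4, rescaled to noise of bounded norm, bounds each gap of a Gaussian perturbation from below at the scale $n^{-1-o(1)}$. Their comparison lemma, combined with the classical edge scale of the GOE, yields $n^{-2/3}$ for the leading gap. Lemma 4.1 is an explicit form of that consequence. A comparison of the leading inverse gap with the sum of all inverse gaps, like (7), is used for complex matrices in [20, Proposition B.1]. Unrestricted Gaussian noise does not keep $v_1$ as an eigenvector, and these results neither reach the rate (1) near $c=1/3$ nor limit what other distributions can achieve.

Several of our techniques are classical. The random shift in Lemma 4.2 is a form of spectral averaging, which goes back to Wegner [19]. Lemma 4.3 combines a Gaussian comparison in the manner of Gordon [7] with integration by parts for resolvents [17]. Its scale $r^{-2/3}$ is familiar from Tracy–Widom limits for sample covariance matrices [10]. We prove it directly because we need bounds in expectation that are uniform in all parameters. Theorem 5.5(a) adapts the sign-change argument of Longuet-Higgins [11].

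## 7 Discussion

We have extended the data-independent eigengap guarantee of [15] from $c<1/3$ to every $c<1$, using random input Laplacians that encode the same ordering. Within the model of Sect. 2, the resulting order $\gamma_n(c)$ is optimal up to absolute constants.

The guarantee holds for each data set separately. For $c\ge1/3$ this is unavoidable, because by Theorem 5.5(a) no single draw works for all data sets. The condition number measures sensitivity to perturbations with the draw held fixed. Our results do not assess the accuracy of the computed ordering, which the random term can change. Theorem 5.1 allows that term to be made as small as desired, at a proportional cost in the guaranteed gap.

One case remains open. All our guarantees apply to nonnegative similarity matrices, but the data used in Theorem 5.4 may have negative similarities. For nonnegative similarities with constant degrees and fixed $c>1/3$, Theorems 5.2 and 5.3 place the best guarantee between the orders $n^{-2/3}$ and $n^{-1/2}$, and we have not determined it.

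## References

1. Aizenman M, Peled R, Schenker J, Shamis M, Sodin S (2017) Matrix regularizing effects of Gaussian perturbations. Commun Contemp Math 19(3):1750028
2. Anderson GW, Guionnet A, Zeitouni O (2010) An introduction to random matrices. Cambridge University Press, Cambridge
3. d'Aspremont A, El Karoui N (2014) A stochastic smoothing algorithm for semidefinite programming. SIAM J Optim 24(3):1138–1177
4. Davidson KR, Szarek SJ (2001) Local operator theory, random matrices and Banach spaces. In: Handbook of the geometry of Banach spaces, vol 1. North-Holland, Amsterdam, pp 317–366
5. Diaconis P, Shahshahani M (1981) Generating a random permutation with random transpositions. Z Wahrsch Verw Gebiete 57:159–179
6. Dumitriu I, Edelman A (2002) Matrix models for beta ensembles. J Math Phys 43(11):5830–5847
7. Gordon Y (1985) Some inequalities for Gaussian processes and applications. Israel J Math 50:265–289
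8. Haveliwala T, Kamvar S (2003) The second eigenvalue of the Google matrix. Technical report, Stanford University
9. Ipsen ICF, Nadler B (2009) Refined perturbation bounds for eigenvalues of Hermitian and non-Hermitian matrices. SIAM J Matrix Anal Appl 31(1):40–53
10. Lee JO, Schnelli K (2016) Tracy–Widom distribution for the largest eigenvalue of real sample covariance matrices with general population. Ann Appl Probab 26(6):3786–3839
11. Longuet-Higgins HC (1975) The intersection of potential energy surfaces in polyatomic molecules. Proc R Soc Lond A 344:147–156
12. Mangoubi O, Vishnoi NK (2025) Private low-rank approximation for covariance matrices, Dyson Brownian motion, and eigenvalue-gap bounds for Gaussian perturbations. arXiv:2502.07657
13. Mavroeidis D (2010) Accelerating spectral clustering with partial supervision. Data Min Knowl Discov 21(2):241–258
14. Mavroeidis D (2011) Mind the eigen-gap, or how to accelerate semi-supervised spectral learning algorithms. In: Proceedings of the 22nd international joint conference on artificial intelligence (IJCAI)
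15. Mavroeidis D, Bingham E (2010) Enhancing the stability and efficiency of spectral ordering with partial supervision and feature selection. Knowl Inf Syst 23:243–265
16. Nguyen H, Tao T, Vu V (2017) Random matrices: tail bounds for gaps between eigenvalues. Probab Theory Relat Fields 167:777–816
17. Pastur L, Shcherbina M (2011) Eigenvalue distribution of large random matrices. American Mathematical Society, Providence
18. Vershynin R (2018) High-dimensional probability. Cambridge University Press, Cambridge
19. Wegner F (1981) Bounds on the density of states in disordered systems. Z Phys B 44:9–15
20. Exponential lower bounds for $AC^0[p]$-Frege on Tseitin formulas (2026). arXiv:2612.22450
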